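\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\ha}{\widehat{a}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\shrink}{shrink}

\begin{document}
\begin{frontmatter}

\title{Backward Stable Real-Time Forecasting with Streaming Operator Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Operator Inference (OpInf) learns quadratic reduced models from snapshots, and its streaming variant was introduced with real-time prediction in mind. The existing analysis of that variant compares streaming operators with batch operators and does not bound the error of a forecast. We prove forecast bounds for a modified method. It reads each snapshot once, uses memory independent of the stream length, and predicts by minimizing a leverage score over reduced trajectories. For every stream, and simultaneously for every quadratic equation, the total squared residual of its forecasts is at most $1+\eps$ times that of the projected data, plus an adjustable additive term. No excitation, ergodicity, spectral gap or stability is assumed. With $O(r)$ modes, $m$ inputs and fixed $\eps$, the method abstains on $O(r^2+m)$ forecast windows up to logarithmic factors, and order $r^2$ is necessary for deterministic methods. This version requires nonconvex minimization, and no deterministic polynomial-time method can match it unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. A second version predicts by linear least squares. If the linearized full model amplifies perturbations by at most $\kappa$ over a window, then, outside a set of windows whose size we bound, its error is at most a model-dependent multiple of $\kappa$ times the sum of the data defect, the hindsight projection error of the snapshots and their difference quotients, and an adjustable term. We also give a system with slightly noisy rank-one data on which these forecasts become accurate while every quadratic reduced model on the span of the data fails.
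\end{abstract}

\begin{keyword}
model reduction \sep operator inference \sep data streaming \sep backward stability \sep recursive least squares
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

A reduced model used for monitoring or control must predict states that it has not yet seen. Operator Inference (OpInf)~\cite{pw} builds such models without access to the governing operators. It projects snapshots onto a proper orthogonal decomposition (POD) basis and fits polynomial dynamics by least squares. Koike et al.~\cite{koike} carried both steps into the streaming setting, using an incremental singular value decomposition (SVD) and recursive least squares (RLS), with real-time prediction as a stated aim. Their theorems bound the distance between streaming and batch operators. Their methods either revisit the data or retain right singular vectors whose length grows with the stream.

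Agreement with batch operators does not imply a good forecast. A fitted model can match the data closely and still be unstable in directions that the data never explored. Known remedies tune the regularization~\cite{mcq}, impose a stabilizing structure~\cite{goyal}, or query the full model at chosen states~\cite{reproj}. We ask whether a learner that only watches a stream, once and with small memory, can make forecasts whose errors are governed by the stability of the \emph{true} system.

We show that it can, provided that the prediction step is changed. Besides the operators, RLS maintains an inverse correlation matrix that records which states and velocities the data support. We forecast with the trajectory that is best supported according to such a matrix. We then \emph{subtract} each forecast from the correlation matrix, in addition to adding the data. As long as this matrix stays positive definite, the forecasts obey every quadratic equation nearly as well as the projected data do, in total. This includes the unknown equation that produced the data. Our contributions are as follows.

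\begin{enumerate}
\item We prove cumulative backward stability with factor $1+\eps$ on every stream (Theorem~\ref{thm:backward}). The method uses one pass and a changing basis, requires a nonconvex minimization, and abstains only polylogarithmically often on bounded streams. On such streams it also reproduces the long-run means of quadratic observables of the projected data to within $\sqrt{\eps}$ standard deviations, at any forecast horizon (Corollary~\ref{cor:stat}).
\item We give a version of polynomial cost. When the linearized full model has bounded amplification, we bound its forecast error by the hindsight POD error and the data defect, outside a quantified set of windows (Theorem~\ref{thm:forward}). Nothing is assumed about the stability of fitted operators.
\item We show that integrating a quadratic reduced model on the span of the data cannot give such an error bound (Proposition~\ref{prop:rom}). For deterministic methods, we also show that quadratically many abstentions are necessary, and that the unconditional guarantee is unattainable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Proposition~\ref{prop:limits}).
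\end{enumerate}

Adaptive variants of OpInf~\cite{hedayat,transport} and streaming dynamic mode decomposition~\cite{drmac} also update their models during the stream. Streaming kernel analog forecasting~\cite{giannakis} and recent learning bounds from one trajectory~\cite{kachaiev} are set in ergodic systems, and the latter concern one-step prediction. Berry and Das~\cite{berry} analyze the growth of error under iterated forecasts. Space--time least-squares Petrov--Galerkin projection~\cite{choi} minimizes the full residual over reduced trajectories, but it must evaluate that residual. We know of no earlier non-intrusive method that controls this residual for multistep forecasts on arbitrary streams.

Several ingredients come from elsewhere. Penalizing predictive uncertainty along a trajectory appears in Gaussian process dynamical models~\cite{gpdm} and offline reinforcement learning~\cite{mopo}. The leverage score of polynomial features is the reciprocal of an empirical Christoffel function~\cite{lasserre}. Learning with few abstentions is the model of~\cite{kwik}, and log-determinant potentials are standard in online regression~\cite{azoury}. Matching a demonstrator under all unknown costs at once is the idea of~\cite{syed}, and maintaining a positive definite slack recalls the barrier method of~\cite{bss}. Our basis tracker combines Frequent Directions~\cite{fd} with the residual buffering of online principal component analysis~\cite{bgkl}; see~\cite{wz} for related work on subspaces that change rarely.

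Section~\ref{sec:bg} sets up the problem. Section~\ref{sec:method} presents the methods and their error bounds, Section~\ref{sec:examples} gives the examples and lower bounds, and Section~\ref{sec:conclusion} concludes. The appendices contain the basis algorithm and the remaining proofs.

\section{Background}\label{sec:bg}

Section~\ref{sec:problem} defines the forecasting problem, and Section~\ref{sec:rls} recalls the quantities from POD and RLS that we need. Vector norms are Euclidean, matrix norms are spectral unless marked, and arithmetic is exact.

\subsection{The Real-Time Forecasting Problem}\label{sec:problem}

A \emph{path} is a sequence $x=(x_0,\dots,x_H)$ in $\R^n$, accompanied by inputs $u_0,\dots,u_{H-1}\in\R^m$. The squared norm of a sequence is the sum of the squared norms of its entries. For a time step $h>0$, write $\dot x_t=(x_{t+1}-x_t)/h$ and define
\[
\psi_t(x)=(\dot x_t,\;x_t,\;x_t\otimes x_t,\;u_t,\;1),\qquad
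M(x)=\sum_{t<H}\psi_t(x)\psi_t(x)^\top .
\]
A \emph{quadratic law} is a matrix $\Theta=[E,-A_1,-A_2,-B,-c]$ with any number of rows. Its residual on a path is
\begin{equation}\label{eq:law}
F_t(x)=\Theta\psi_t(x)=E\dot x_t-A_1x_t-A_2(x_t\otimes x_t)-Bu_t-c,
\qquad \|F(x)\|^2=\tr(\Theta M(x)\Theta^\top).
\end{equation}
The explicit and semi-implicit Euler schemes for a quadratic system correspond to $E=I$ and $E=I-hA_1$. Algebraic constraints are also laws. We put
\[
b=\max_{\|v\|=\|w\|=1}\|A_2(v\otimes w)\|,\qquad
\beta=\max\{\|E\|,\|A_1\|,b,\|B\|,\|c\|\}.
\]

The stream consists of paths $x^1,\dots,x^K$, called \emph{windows}. They may be consecutive pieces of one trajectory. At the start of window $k$, the forecaster receives $x_0^k$ and the inputs for that window. It either issues a path $\hx^k$ or abstains. The states $x_1^k,\dots,x_H^k$ then arrive, and each can be read once. The forecaster is given no law.

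For a given law, let
\[
\nu_k=\|F(x^k)\|,\qquad \nu^2=\sum_k\nu_k^2,\qquad
\Lambda^2=\|E\|^2+\Bigl(\|A_1\|+2b\max_{k,t}\|x_t^k\|\Bigr)^2 .
\]
The \emph{defect} $\nu$ vanishes for exact data. Otherwise it accounts for noise, time discretization and model error.

\subsection{POD and Recursive Least Squares}\label{sec:rls}

Our benchmark is the best rank-$r$ subspace in hindsight. As in~\cite{kv}, we include difference quotients among the snapshots. For an orthogonal projector $P$, set
\[
\mathcal E_k(P)=\sum_{t\le H}\|(I-P)x_t^k\|^2+\sum_{t<H}\|(I-P)\dot x_t^k\|^2,
\qquad \tau_r=\min_{\rank P\le r}\sum_k\mathcal E_k(P).
\]
The identity $v\otimes v-Pv\otimes Pv=(v-Pv)\otimes v+Pv\otimes(v-Pv)$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:proj}
\|F(Px^k)\|\le \nu_k+\Lambda\,\mathcal E_k(P)^{1/2}.
\end{equation}

Let $S$ be a regularized correlation matrix of reduced features, partitioned according to $\psi=(\dot z,\phi)$. Block inversion gives
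\begin{equation}\label{eq:schur}
\psi^\top S^{-1}\psi=(\dot z-O^\top\phi)^\top Q^{-1}(\dot z-O^\top\phi)+\phi^\top S_{22}^{-1}\phi,
\end{equation}
where $O=S_{22}^{-1}S_{21}$ and $Q=S_{11}-S_{12}O$. Here $O$ is the regularized OpInf solution and $S_{22}^{-1}$ is the inverse correlation matrix of RLS. A standard OpInf forecast sets the first term of~\eqref{eq:schur} to zero and ignores the second. We will use both terms.

\section{Real-Time Forecasting from Streaming Data}\label{sec:method}

We describe the basis in Section~\ref{sec:basis}, the learning step in Section~\ref{sec:slack}, and two forecasters in Section~\ref{sec:paradigms}. Section~\ref{sec:error} states the error bounds, and Section~\ref{sec:practical} discusses cost.

The parameters are an integer $\ell\ge2$, a number $\eps\in(0,1]$ and a regularization $\gamma>0$. For $1\le r<\ell$, define
\begin{equation}\label{eq:params}
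\tau=(1+\eps)^2\frac{\ell}{\ell-r}\,\tau_r+\gamma,\qquad
d=4\ell^2+4\ell+m+1,\qquad
L=\log\Bigl(2+\frac d\eps\Bigl(1+\frac W\gamma\Bigr)\Bigr),
\end{equation}
where $W=\sum_k(\|x_H^k\|^2+\tr M(x^k))$. The algorithms need none of $K$, $W$ and $\tau_r$. On a bounded stream, $L$ grows like $\log K$. Constants in $O(\cdot)$ are absolute.

\subsection{The Reduction Step}\label{sec:basis}

Every state and difference quotient is passed to the tracker of~\ref{app:alg}, which maintains a subspace $V$. The tracker labels some vectors \emph{quiet}, and these leave $V$ unchanged. It also divides the stream into \emph{stages}, within which $V$ can only grow.

\begin{lemma}[Streaming basis]\label{lem:basis}
The tracker stores $O(n\ell)$ numbers and keeps $\dim V\le2\ell$. There are $O(L^2/\eps^2)$ stages, and all but $O(\ell L^2/\eps^2)$ vectors are quiet. If $P_v$ is the projector onto $V$ when $v$ arrives, then
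\[
\sum_{v\ \mathrm{quiet}}\|(I-P_v)v\|^2\le\tau .
\]
\end{lemma}

Let $V_k$ be the subspace just before window $k$, and let $P_k$ be its projector. A window is \emph{quiet} if all its vectors are. Lemma~\ref{lem:basis} gives $\sum_{k\ \mathrm{quiet}}\mathcal E_k(P_k)\le\tau$.

\subsection{Reformulation of the Learning Step}\label{sec:slack}

Features of paths in $V_k$ lie in
\[
\mathcal F_k=V_k\times V_k\times(V_k\otimes V_k)\times\R^m\times\R,\qquad \dim\mathcal F_k\le d.
\]
We maintain a symmetric \emph{slack matrix} $S$ on this space, stored in reduced coordinates. Put $\gamma_i=\gamma/(2di^2)$. At the first window that begins in stage $i\ge1$, set $S=\gamma_iI$. At later windows that begin in the same stage, extend $S$ by $\gamma_iI$ on any new feature directions. After window $k$, update
\begin{equation}\label{eq:update}
S\leftarrow S+(1+\eps)M_k-\hM_k .
\end{equation}
Here $M_k$ and $\hM_k$ are positive semidefinite matrices on $\mathcal F_k$, built from the data and the forecast, respectively.

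\begin{lemma}[Slack bound]\label{lem:slack}
Let $a_k=\tr(S^{-1}M_k)$ and $\ha_k=\tr(S^{-1}\hM_k)$, evaluated before the update. Suppose that $\ha_k<1$ for all $k$ and that $\sum_k\tr M_k\le12W$. Then $S$ stays positive definite, every quadratic law satisfies
\begin{equation}\label{eq:dom}
\sum_k\tr(\Theta\hM_k\Theta^\top)\le(1+\eps)\sum_k\tr(\Theta M_k\Theta^\top)+\gamma\beta^2,
\end{equation}
and, for an absolute constant $C$,
\begin{equation}\label{eq:pot}
\sum_k\log\bigl[(1-\ha_k)(1+(1+\eps)a_k)\bigr]\le CdL^3/\eps^2 .
\end{equation}
\end{lemma}

\subsection{Forecasting Paradigms}\label{sec:paradigms}

\paragraph{The global forecaster}
Pass $x_0^k$ to the tracker, and abstain if it is not quiet. Otherwise compute
\begin{equation}\label{eq:action}
\hx^k\in\arg\min\bigl\{\tr(S^{-1}M(w)):\ w\text{ is a path in }V_k,\ w_0=P_kx_0^k\bigr\}.
\end{equation}
The objective is the sum of the scores~\eqref{eq:schur} along the path. It is coercive, so a minimizer exists. Issue $\hx^k$ if the minimum is at most $\eps/(1+\eps)$, and abstain otherwise. In~\eqref{eq:update}, take $\hM_k=M(\hx^k)$ if a forecast was issued and $\hM_k=0$ if not. Take $M_k=M(P_kx^k)$ if the window was quiet and $M_k=0$ if not.

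The unseen path $P_kx^k$ is a competitor in~\eqref{eq:action}. Hence the data that arrive later have at least as much leverage as the forecast, and they pay for its subtraction.

\paragraph{The marching forecaster}
Take $\eps=1$ and a tolerance $\delta\in(0,1]$. Start from the one-point path $w^0=(P_kx_0^k)$. For $j=1,\dots,H$, put $p=w^{j-1}$ and linearize the features about $p$:
\[
\psi_t^j(w)=(\dot w_t,\;w_t,\;p_t\otimes w_t+w_t\otimes p_t-p_t\otimes p_t,\;u_t,\;1),
\qquad M^j(w)=\sum_{t<j}\psi_t^j(w)\psi_t^j(w)^\top .
\]
Let $w^j$ minimize $\tr(S^{-1}M^j(w))$ over paths $(w_0,\dots,w_j)$ in $V_k$ with $w_0=P_kx_0^k$. This is a linear least-squares problem with block tridiagonal normal equations. Always issue $\hx^k=w^H$.

If the window is not quiet, take $M_k=\hM_k=0$. Otherwise define
\[
\eta_j=\|w^j-(x_0^k,\dots,x_j^k)\|,\qquad \omega_j=2^{j-H}+1/H .
\]
Let $J$ be the first $j\in\{0,\dots,H\}$ with $\eta_j>\delta$, or $J=H$ if there is none. Let $J_-$ be the largest index in $\{0,\dots,J\}$ with $\sum_{j=1}^{J_-}\omega_j\tr(S^{-1}M^j(w^j))\le1/4$, and let $J_+=\min\{J_-+1,J\}$. In~\eqref{eq:update}, take
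\begin{equation}\label{eq:march}
\hM_k=\sum_{j=1}^{J_-}\omega_jM^j(w^j),\qquad
M_k=\sum_{j=1}^{J_+}\omega_jM^j(P_kx^k).
\end{equation}

\subsection{Error Bounds}\label{sec:error}

The two lemmas and the following results are proved in~\ref{app:proofs}. The first theorem makes no assumption on the stream.

\begin{theorem}[Backward error: global forecaster]\label{thm:backward}
On every stream and for every horizon $H$, the global forecaster abstains on $O(dL^3/\eps^3)$ windows. Its initial errors satisfy $\sum_{k\ \mathrm{issued}}\|\hx_0^k-x_0^k\|^2\le\tau$. Simultaneously for all quadratic laws,
\begin{equation}\label{eq:backward}
\sum_{k\ \mathrm{issued}}\|F(\hx^k)\|^2
\le(1+\eps)\sum_{k\ \mathrm{quiet}}\|F(P_kx^k)\|^2+\gamma\beta^2
\le(1+\eps)\bigl(\nu+\Lambda\sqrt\tau\bigr)^2+\gamma\beta^2 .
\end{equation}
\end{theorem}

Thus each forecast is an exact solution of the unknown full model with an added forcing and a perturbed initial state. In total, the forcing is hardly larger than that needed to keep the projected data in the reduced space. The additive terms can be made small at a cost polylogarithmic in $1/\gamma$. For $\ell=2r$ and fixed $\eps$, there are $O((r^2+m)L^3)$ abstentions.

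For chaotic flows one is often interested in means and second moments. These are linear functions of the features, so Theorem~\ref{thm:backward} controls them as well.

\begin{corollary}[Long-run statistics]\label{cor:stat}
Run the global forecaster on an infinite stream with bounded states and inputs, and let $q$ be a real linear function of $\psi_t$. Among the first $K$ windows, let $\widehat\mu_K$ be the mean of $q$ over the steps of all issued forecasts. Let $\mu_K$ and $\sigma_K^2$ be its mean and variance over the steps of the paths $P_kx^k$ with $k$ quiet. Then
\[
(\widehat\mu_K-\mu_K)^2\le\eps\,\sigma_K^2+o(1)\qquad\text{as }K\to\infty .
\]
\end{corollary}

For the forward error, let $F'(x)$ be the linearization of a law:
\[
(F'(x)e)_t=E\dot e_t-A_1e_t-A_2(x_t\otimes e_t+e_t\otimes x_t).
\]
We say that the law has \emph{amplification at most} $\kappa\ge1$ on the stream if
\begin{equation}\label{eq:kappa}
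\|e\|\le\kappa\bigl(\|e_0\|+\|F'(x^k)e\|\bigr)
\end{equation}
for all $k$, all $j\le H$ and all $e=(e_0,\dots,e_j)$, with the residual taken over $t<j$. This is a property of the full model along the observed data.

\begin{theorem}[Forward error: marching forecaster]\label{thm:forward}
Run the marching forecaster with $\ell=2r$, so that it uses at most $4r$ modes and $\tau=8\tau_r+\gamma$. Suppose that some quadratic law has amplification at most $\kappa$ on the stream, and that $\kappa b\delta\le1/10$. Put
\[
\Gamma=11\kappa\bigl(\nu+(1+\Lambda)\sqrt\tau+\beta\sqrt\gamma\bigr).
\]
Then there is a set $\mathcal B$ of windows such that
\begin{equation}\label{eq:forward}
\sum_{k\notin\mathcal B}\|\hx^k-x^k\|^2\le\Gamma^2,\qquad
|\mathcal B|\le O\bigl((r^2+m)L^3\bigr)+H\Gamma^2/\delta^2 .
\end{equation}
\end{theorem}

For exact data and small $\gamma$, this has the form of C\'ea's lemma: a stability constant times a continuity constant times the best approximation error. It holds although the subspace and the dynamics are learned from past windows alone. The bound on $|\mathcal B|$ is informative when $\Gamma^2/K$ is small compared with $\delta^2/H$. For chaotic systems $\kappa$ grows exponentially with $H$, which limits the horizon in Theorem~\ref{thm:forward}. Theorem~\ref{thm:backward} has no such limit.

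\subsection{Practical Considerations}\label{sec:practical}

Both forecasters retain $O(n\ell+d^2)$ numbers between windows and store no right singular vectors. The marching forecaster needs a further $O(H(\ell^2+m))$ numbers within a window. Indeed, $\eta_j$ is determined by reduced coordinates and the scalars $\|(I-P_k)x_t^k\|$, and the paths $w^j$ can be recomputed. Apart from basis tracking and projection, it uses $O(H^2d^2\ell+d^3)$ operations per window.

Problem~\eqref{eq:action} is a nonconvex quartic minimization. If a local solver is used and the same acceptance test is applied to its output, then~\eqref{eq:backward} remains valid. Each quiet window on which the solver's path scores worse than $P_kx^k$ adds at most one to the bound on abstentions.

\section{Examples and Lower Bounds}\label{sec:examples}

Section~\ref{sec:rom} shows why we changed the prediction step. Section~\ref{sec:limits} shows that the two costs of Theorem~\ref{thm:backward}, abstention and hard optimization, are inherent.

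\subsection{Failure of Every Quadratic Model on the Span of the Data}\label{sec:rom}

Take $h=1$ and consider
\begin{equation}\label{eq:example}
y_{t+1}=2y_t+u_t-2y_tv_t,\qquad v_{t+1}=y_t^2-1-2v_t .
\end{equation}
For $s,s'\in\{-1,1\}$, the inputs $u_0=s'-2s$ and $u_t=-s'$ for $t\ge1$ produce the solution $y_0=s$, $y_t=s'$ for $t\ge1$, and $v\equiv0$. This gives four windows. Two more are obtained from those with $s=s'$ by recording $y_0$ as $s(1+\zeta)$, where $\zeta=1.8^{-H}$.

The data have rank one, so $\tau_1=0$, and each window has defect at most $4\zeta$. For $t\ge1$, the Jacobian of~\eqref{eq:example} along a window is
$2\bigl[\begin{smallmatrix}1&-s'\\ s'&-1\end{smallmatrix}\bigr]$, whose square is zero. Hence $\kappa$, $\beta$ and $\Lambda$ are bounded by absolute constants. The stabilizing variable $v$ plays the role of a shift mode~\cite{noack}. The obstruction below, two situations that require incompatible feedback gains, is related to the one found for imitation learning in~\cite{spj}.

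\begin{proposition}\label{prop:rom}
Every model $y_{t+1}=g(y_t,u_t)$ with $g(y,u)=c_0+c_1y+c_2y^2+c_3u$, started from the recorded $y_0$, has error greater than $1/10$ at some step of one of the six windows.
\end{proposition}

\begin{proof}
Suppose not. Then $g(1,-1)\ge0.9$, $g(1,-3)\le-0.9$ and $g(-1,1)\le-0.9$. Subtracting gives $c_3\ge0.9$ and $c_1-c_3\ge0.9$, so $c_1\ge1.8$. Choose $s$ with $c_2s\ge0$. The runs from $s$ and $s(1+\zeta)$ with input $u\equiv-s$ both keep the sign of $s$. At each step their difference $y-y'$ is multiplied by $c_1+c_2(y+y')\ge1.8$. At time $H$ they differ by at least $1$, although both lie within $1/10$ of $s$. This is a contradiction.
\end{proof}

Now draw the windows independently and uniformly from these six. Any such model fitted to earlier windows fails on the next with probability at least $1/6$, whatever regularization or constraints are used. In contrast, apply Theorem~\ref{thm:forward} with $r=1$, $\gamma=\zeta^2$ and a small constant $\delta$. It gives total squared error $O(K\zeta^2)$ outside a set of windows whose upper density is $O(H\zeta^2)$.

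\subsection{Necessity of Abstention and of Hard Optimization}\label{sec:limits}

Consider streams with $h=1$ whose states and inputs have entries in $\{-1,0,1\}$. Call a deterministic forecaster \emph{reliable} if, on these streams, each issued forecast satisfies
\[
\|\hx_0^k-x_0^k\|+\|F(\hx^k)\|\le\rho:=1/(5n)
\]
for every law with $\beta\le n$ that the stream obeys exactly. Such laws have $\Lambda^2\le10n^3$. By Theorem~\ref{thm:backward} with $r=n$, $\ell=2n$, $\eps=1$ and $\gamma$ a small multiple of $n^{-5}$, the global forecaster is reliable and abstains $O((n^2+m)L^3)$ times.

\begin{proposition}\label{prop:limits}
(a) For $n\ge3$, $m=0$ and any $H\ge1$, every reliable forecaster abstains $\binom{n-1}{2}$ times on some stream of that many windows.

(b) If a reliable forecaster for $H=2$ and $m=1$ runs in polynomial time in the bit model and abstains at most $\mathrm{poly}(n,\log K)$ times on these streams, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
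\end{proposition}

\begin{proof}
(a) Let $\mathbf e_i$ denote the coordinate vectors. For each $i<j<n$, present the window $x_0=\mathbf e_i+\mathbf e_j$, $x_1=s_{ij}\mathbf e_n$, and $x_t=0$ for $t\ge2$. For any signs $s_{ij}$, the stream obeys the law $x_{t+1}=\sum_{i<j<n}s_{ij}(x_t)_i(x_t)_j\mathbf e_n$, which has $\beta\le n$. Reliability implies
\[
\|\hx_1-x_1\|\le\|F(\hx)\|+3n\|\hx_0-x_0\|\le3/5 .
\]
If a forecast is issued, we can afterwards choose $s_{ij}$ so that $\|\hx_1-x_1\|\ge1$. Hence the forecaster abstains on every window.

(b) Deciding whether $Zs=\mathbf 1$ has a solution $s\in\{0,1\}^N$, given $Z\in\{0,1\}^{N\times N}$, is the NP-complete exact cover problem~\cite{karp}. Use states $(Z,s)$, so that $n=N^2+N$, and inputs $u_0=0$, $u_1=1$. A solvable instance gives a window $x_0=(Z,0)$, $x_1=x_2=(Z,s)$. All such windows obey the law
\[
\dot Z=0,\qquad s_i^2-s_i=0\quad(1\le i\le N),\qquad Zs-u\mathbf 1=0,
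\]
which has $\beta\le n$.

Build a stream by appending windows of solvable instances on which the forecaster abstains, for as long as one exists. Since $K\le\mathrm{poly}(n,\log K)$, this stops after polynomially many windows. With this stream as advice, the forecaster issues a forecast for every solvable instance.

Write $\hx_1=(\widehat Z,\widehat s)$. Then $\|\widehat Z-Z\|_F\le\rho$, and each $\widehat s_i$ is within $2\rho$ of some $s_i'\in\{0,1\}$. Each entry of $Zs'-\mathbf 1$ is therefore at most $2N\rho+2N\rho+\rho<1$ in absolute value. These entries are integers, so $Zs'=\mathbf 1$. Rounding the forecast and checking this equation decides exact cover in polynomial time with polynomial advice.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A reduced basis and one matrix of the order of size that RLS already stores suffice for cumulatively backward stable forecasts on every stream, apart from a nearly optimal number of abstentions at fixed $\eps$ and $m$. When the full model has bounded amplification, linear least-squares solves give a forward error bound in terms of the hindsight POD error and the data defect, outside a quantified set of windows.

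The results have limitations. The bounds are sums over windows and require continued observation of the state. The exceptional windows of Theorem~\ref{thm:forward} are not identified in advance. A forecast costs more than integrating an explicit reduced model, and the basis is larger than the benchmark by a constant factor. We have not analyzed rounding errors or tested the methods numerically. A square-root implementation of~\eqref{eq:update} and a study on the flows of~\cite{koike} are the next steps.

\appendix

\section{Streaming Basis Algorithm}\label{app:alg}

For a positive semidefinite matrix $Y$, let $\shrink(Y)$ be obtained by subtracting the $\ell$th largest eigenvalue from all eigenvalues and replacing negative values by zero~\cite{fd}. If $\rank Y<\ell$, then $\shrink(Y)=Y$. The result has rank less than $\ell$, and the discarded part $Z=Y-\shrink(Y)$ satisfies
\begin{equation}\label{eq:shrink}
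Z\succeq0,\qquad \|Z\|\le\tr Z/\ell .
\end{equation}

The tracker holds positive semidefinite matrices $G$ and $D$ in factored form, a budget $T$ and a counter $s$. Initially $G=D=0$, $T=\gamma$ and $s=0$. At all times,
\[
\Delta=\frac{\eps T}{6\ell},\qquad R=\Delta I+G,\qquad V=\operatorname{range}G .
\]
When a vector $v$ arrives, set $\mu=1$ and repeat the following steps.
\begin{enumerate}
\item \emph{Feed.} Find the largest $\alpha\in[0,\mu]$ with $D+\alpha vv^\top\preceq\eps R$. Add $\alpha vv^\top$ to $D$ and subtract $\alpha$ from $\mu$.
\item If $\mu=0$, set $D\leftarrow\shrink(D)$ and stop processing $v$.
\item \emph{Transfer.} By maximality of $\alpha$, there is a vector $g$ with $Dg=\eps Rg$ and $g^\top Rg=1$. With $f=Rg$, set $D\leftarrow D-\eps ff^\top$ and $G\leftarrow G+\eps ff^\top$.
\item \emph{Compress.} If $\rank G=2\ell$, set $G\leftarrow\shrink(G+D)$ and $D\leftarrow0$.
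\end{enumerate}
Every shrink adds its discarded trace to $s$. As soon as $s>T$, the tracker \emph{restarts}: it sets $G=D=0$ and $s=0$, doubles $T$, and stops processing $v$. A vector is quiet if it causes no transfer and no restart. A new stage begins at each compression or restart.

\section{Proofs of the Error Bounds}\label{app:proofs}

We first prove the two lemmas and then apply them to each forecaster.

\subsection{Proof of Lemma~\ref{lem:basis}}

Call the period between restarts a \emph{phase}. Phase $j\ge0$ has budget $T_j=2^j\gamma$. Let $s_j$ be the total trace discarded in it.

A transfer removes one eigencomponent of $R^{-1/2}DR^{-1/2}$ and increases $R$. Thus $0\preceq D\preceq\eps R$ throughout. Transfers do not enlarge the range of $D$, so $\rank D\le\ell$. Also $\rank G\le2\ell$. This proves the claims on storage and dimension.

\paragraph{Bounding the discarded trace}
Let $C_j$ be the sum of the matrices $\alpha vv^\top$ fed in phase $j$, and let $Z_j$ be the sum of the discarded parts. At the end of the phase, $C_j=G+D+Z_j\succeq Z_j$. Let $P_*$ attain $\tau_r$. By~\eqref{eq:shrink}, $\|Z_j\|\le s_j/\ell$, so
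\[
s_j=\tr(P_*Z_j)+\tr((I-P_*)Z_j)\le\frac r\ell s_j+\tr((I-P_*)C_j).
\]
Each vector is fed with total weight at most one. Summing over phases gives
\begin{equation}\label{eq:discard}
\sum_js_j\le\frac{\ell}{\ell-r}\tau_r .
\end{equation}

\paragraph{Bounding the projection error}
Within a phase, define
\[
\Phi(G)=\sum_i\frac{\Delta\lambda_i(G)}{\Delta+\lambda_i(G)}=\tr(\Delta I-\Delta^2R^{-1}),
\qquad
\Psi=(1+\eps)\Phi(G)+\Delta^2\tr(R^{-1}DR^{-1}).
\]
Since $D\preceq\eps R$, we have $R^{-1}-(R+D)^{-1}\succeq R^{-1}DR^{-1}/(1+\eps)$. Therefore
\begin{equation}\label{eq:psi}
\Psi\le(1+\eps)\Phi(G+D)\le3(1+\eps)\ell\Delta=(1+\eps)\eps T/2 .
\end{equation}
We follow $\Psi$ through each operation.

Feeding increases $\Psi$ by $\alpha\Delta^2\|R^{-1}v\|^2$. Since $R=\Delta I$ on $V^\perp$, the increase for a quiet vector is at least $\|(I-P_v)v\|^2$.

A transfer leaves $\Psi$ unchanged. Indeed, the new matrices satisfy
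\[
R'^{-1}=R^{-1}-\frac{\eps}{1+\eps}gg^\top,\qquad D'g=0 .
\]
Hence $R'^{-1}D'R'^{-1}=R^{-1}DR^{-1}-\eps gg^\top$. The first term of $\Psi$ gains $\eps\Delta^2\|g\|^2$, and the second loses the same amount.

Replacing $(G,D)$ by $(G+D,0)$ does not decrease $\Psi$, by~\eqref{eq:psi}. Finally, a shrink decreases $\Psi$ by at most $1+\eps$ times the discarded trace. For $D$ this follows from $\Delta^2R^{-2}\preceq I$. In a compression it follows because $\lambda\mapsto\Delta\lambda/(\Delta+\lambda)$ is $1$-Lipschitz.

As $\Psi$ starts at zero, the quiet vectors of phase $j$ have total squared error at most $(1+\eps)(s_j+\eps T_j/2)$. Every completed phase has $T_j<s_j$, so $\sum_jT_j\le\gamma+2\sum_js_j$. The total squared error is thus at most $(1+\eps)^2\sum_js_j+\gamma$, which is at most $\tau$ by~\eqref{eq:discard}.

\paragraph{Counting the changes}
A completed phase has $2^j\gamma<s_j\le W$, so there are $O(L)$ phases. Within a phase, $\log\det(R/\Delta)$ starts at zero and never exceeds $2\ell\log(1+W/\Delta)=O(\ell L)$. Each transfer increases it by $\log(1+\eps)$. The shrinks that precede any given transfer decrease it by at most $T/\Delta=6\ell/\eps$ in total. A phase therefore contains $O(\ell L/\eps^2)$ transfers, which also shows that the loop terminates. Each compression requires at least $\ell$ new transfers. The bounds on stages and on vectors that are not quiet follow. \qed

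\subsection{Proof of Lemma~\ref{lem:slack}}

Suppose that $S\succ0$, and put $X=S^{-1/2}\hM_kS^{-1/2}$ and $Y=(1+\eps)S^{-1/2}M_kS^{-1/2}$. Since $\tr X=\ha_k<1$, we have $0\prec I-X\preceq I$ and $\det(I-X)\ge1-\ha_k$. The updated matrix $S'$ is thus positive definite, and
\[
\frac{\det S'}{\det S}
=\det(I-X)\det\bigl(I+(I-X)^{-1/2}Y(I-X)^{-1/2}\bigr)
\ge(1-\ha_k)(1+\tr Y).
\]
Over the windows that begin in stage $i$, the quantity $\log\det(S/\gamma_i)$ starts at zero and is unaffected by extensions. It never exceeds $d\log(1+24W/\gamma_i)$, which is $O(dL)$ because $i=O(L^2/\eps^2)$. Summing over stages proves~\eqref{eq:pot}.

Now regard all matrices as acting on the full feature space. After the last window that begins in stage $i$,
\[
0\preceq S=\gamma_i\Pi+\sum_{k\text{ begins in stage }i}\bigl((1+\eps)M_k-\hM_k\bigr),
\]
where $\Pi$ projects onto that window's space $\mathcal F_k$. This space has an orthonormal basis in which every vector is supported on one block, and those in the quadratic block are tensor products of unit vectors. Hence $\tr(\Theta\Pi\Theta^\top)\le d\beta^2$. Apply $\tr(\Theta\,\cdot\,\Theta^\top)$ to the display and sum over $i$. Since $\sum_id\gamma_i\le\gamma$, we obtain~\eqref{eq:dom}. \qed

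\subsection{Proof of Theorem~\ref{thm:backward}}

We have $\ha_k\le\eps/(1+\eps)<1$. Projection does not increase the norm of a feature vector, so $\sum_k\tr M_k\le W$, and Lemma~\ref{lem:slack} applies. The first inequality in~\eqref{eq:backward} is~\eqref{eq:dom}. The second follows from~\eqref{eq:proj} and Lemma~\ref{lem:basis}. A forecast is issued only when $x_0^k$ is quiet, so Lemma~\ref{lem:basis} also bounds the initial errors.

To count abstentions, consider the terms of~\eqref{eq:pot}.
\begin{itemize}
\item If the window is quiet and a forecast is issued, then $a_k\ge\ha_k$ by~\eqref{eq:action}. The term is nonnegative, because $(1-a)(1+(1+\eps)a)\ge1$ for $0\le a\le\eps/(1+\eps)$.
\item If the window is quiet and the forecaster abstains, then $\ha_k=0$ and $a_k>\eps/(1+\eps)$. The term is at least $\log(1+\eps)$.
\item In all other windows, the term is at least $-\log(1+\eps)$.
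\end{itemize}
By Lemma~\ref{lem:basis}, there are $O(\ell L^2/\eps^2)$ windows of the third kind. Thus~\eqref{eq:pot} allows only $O(dL^3/\eps^3)$ windows of the second kind. \qed

\subsection{Proof of Corollary~\ref{cor:stat}}

Boundedness gives $W\le\mathrm{const}\cdot K$. The numbers $\widehat N$ of issued steps and $N$ of steps in quiet windows are therefore both $HK(1-o(1))$. Put $\xi=\widehat\mu_K-\mu_K$ and $c=\mu_K-\xi/\eps$. The first inequality in~\eqref{eq:backward} holds for all laws at once, so it holds for the scalar law $q-c$. Let $\beta_q$ be the constant $\beta$ of $q$. By Jensen's inequality,
\[
\widehat N\,\xi^2(1+1/\eps)^2\le(1+\eps)N\bigl(\sigma_K^2+\xi^2/\eps^2\bigr)+\gamma(\beta_q+|c|)^2 .
\]
Both $\mu_K$ and $\sigma_K$ are bounded. Dividing by $HK$ and collecting terms gives
\[
\frac{1+\eps}{\eps}\,\xi^2\le(1+\eps)\sigma_K^2+o(1)(1+\xi^2),
\]
and the claim follows. \qed

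\subsection{Proof of Theorem~\ref{thm:forward}}

The weights satisfy
\begin{equation}\label{eq:weights}
\sum_{j=1}^H\omega_j\le3,\qquad \frac1H\le\omega_j\le2,\qquad \omega_j\le2\omega_{j-1},\qquad \omega_H\ge1 .
\end{equation}
Fix a quiet window and write $x=x^k$ and $z=P_kx$, restricting paths to the relevant initial segment. Let $1\le j\le J$ and $p=w^{j-1}$. Since $p$ lies in $V_k$, the definition of $J$ gives
\begin{equation}\label{eq:close}
\|z-p\|\le\|x-p\|=\eta_{j-1}\le\delta .
\end{equation}

\paragraph{Applying the slack bound}
The vector $\psi_t^j(z)$ differs from $\psi_t(z)$ only by $(z_t-p_t)\otimes(z_t-p_t)$ in the quadratic block. This has norm at most $\delta^2\le1\le\|\psi_t(x)\|$. Hence $\tr M_k\le12\tr M(x)$. Also $\ha_k\le1/4$, so Lemma~\ref{lem:slack} applies with $\eps=1$.

The path $z$ is a competitor in the problem that defines each $w^j$. Thus $a_k\ge\ha_k$, and $(1-\ha_k)(1+2a_k)\ge1$. If $J_-<J$, then maximality of $J_-$ gives $a_k>1/4$, and this product is at least $9/8$. Windows that are not quiet contribute zero to~\eqref{eq:pot}. It follows that only $O(dL^3)$ quiet windows have $J_-<J$.

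\paragraph{Bounding one marching step}
Let $F_t^j(w)=\Theta\psi_t^j(w)$ for $t<j$. Then
\[
F_t^j(w)=F_t(w)+A_2\bigl((w_t-p_t)\otimes(w_t-p_t)\bigr).
\]
By~\eqref{eq:proj} and~\eqref{eq:close},
\begin{equation}\label{eq:lin}
\|F^j(x)\|\le\nu_k+b\delta\eta_{j-1},\qquad
\|F^j(z)\|\le\nu_k+\Lambda\mathcal E_k(P_k)^{1/2}+b\delta\eta_{j-1}.
\end{equation}
The map $F^j$ is affine with linear part $F'(p)$. For $e=w^j-x$ we therefore have
\[
F'(p)e=F^j(w^j)-F^j(x),\qquad \|F'(p)e-F'(x)e\|\le2b\delta\eta_j,\qquad \|e_0\|=\eta_0 .
\]
Insert these into~\eqref{eq:kappa} and use $\kappa b\delta\le1/10$. The result is
\begin{equation}\label{eq:step}
0.8\,\eta_j\le\kappa\bigl(\eta_0+\nu_k+\|F^j(w^j)\|\bigr)+0.1\,\eta_{j-1}.
\end{equation}

\paragraph{Summing over the stream}
With $k$ ranging over quiet windows, and the dependence on $k$ suppressed, define
\[
U^2=\sum_k\sum_{j=1}^{J_-}\omega_j\eta_j^2,\qquad
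U_*^2=\sum_k\sum_{j=1}^{J_+}\omega_j\eta_{j-1}^2,\qquad
\mathcal R^2=\sum_k\sum_{j=1}^{J_-}\omega_j\|F^j(w^j)\|^2 .
\]
Lemma~\ref{lem:basis} gives $\sum_k\eta_0^2\le\tau$. Since $J_+\le J_-+1$, \eqref{eq:weights} implies $U_*^2\le2\tau+2U^2$. From~\eqref{eq:dom}, \eqref{eq:march}, \eqref{eq:lin} and the triangle inequality,
\[
\mathcal R\le\sqrt6\,(\nu+\Lambda\sqrt\tau)+\sqrt2\,b\delta U_*+\beta\sqrt\gamma .
\]
Taking the weighted norm of~\eqref{eq:step} gives
\[
0.8\,U\le\kappa\bigl(\sqrt{3\tau}+\sqrt3\,\nu+\mathcal R\bigr)+0.1\,U_* .
\]
After we substitute the bound on $\mathcal R$, the terms containing $U_*$ total at most $0.1(1+\sqrt2)U_*\le0.35(U+\sqrt\tau)$. As $\kappa\ge1$, we conclude that
\[
0.45\,U\le4.2\,\kappa\bigl(\nu+(1+\Lambda)\sqrt\tau+\beta\sqrt\gamma\bigr).
\]
Thus $U\le10\Gamma/11$. Since $\sqrt\tau\le\Gamma/11$, we have $U^2+\sum_k\eta_0^2\le\Gamma^2$.

\paragraph{Completing the proof}
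Let $\mathcal B$ consist of the windows that are not quiet, the quiet windows with $J_-<J$, and the quiet windows with $J_-=J$ and $\eta_J>\delta$. The first two classes contain $O(dL^3)=O((r^2+m)L^3)$ windows. Each window of the third class contributes at least $\delta^2/H$ to $U^2+\sum_k\eta_0^2$, so there are at most $H\Gamma^2/\delta^2$ of them. Every remaining window has $J_-=J=H$ and $\|\hx^k-x^k\|^2=\eta_H^2\le\omega_H\eta_H^2$. These errors sum to at most $U^2\le\Gamma^2$. \qed

\end{document}
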